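# POLYNOMIAL-TIME BOUNDS FOR MARKOVIAN DECISION PROCESSES WITH NONNEGATIVE BETA-BERNOULLI REWARDS: THE SQUARE-ROOT EXPONENT IS OPTIMAL UNDER ETH

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

I. Introduction and Review of Literature
II. The Decision Process and Bounds Based on Mean Rewards
III. Bounds Obtained from a Linear Program
IV. Limits on All Polynomial-Time Bounds
V. Literature Cited

## I. INTRODUCTION AND REVIEW OF LITERATURE

Suppose that a system moves among finitely many states, and that a decision maker selects an alternative before each move. The transition probabilities are known. Every possible transition has its own reward distribution, which is uncertain and can be learned only by making that transition. The priors of different transitions are independent. Rewards are discounted by a factor $\beta$, and $H=1/(1-\beta)$ will be called the horizon. The value $v$ is the largest expected discounted reward that a strategy can earn.

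Howard (6) showed how to calculate the value when the rewards are known, and Manne (9) introduced linear programming for problems of this type. Martin (10) treated uncertain transition probabilities. Wolf (13) studied uncertain rewards, especially two-valued rewards with beta priors. Finding successive approximation too slow, he enclosed $v$ between the values of two of Howard's problems. The first uses the prior mean rewards, and the second adds a bonus to each mean. When rewards are nonnegative the ratio of these bounds is at most $H$, and it can equal $H$. The question considered here is how far any polynomial-time method can reduce that ratio.

Later work gives answers for related models. Gittins (4) solved the discounted bandit problem, in which every uncertain reward is always within reach. Guha and Munagala (5) obtained constant ratios for finite-horizon Bayesian bandits with metric switching costs, and remarked that bounded ratios are unlikely without the metric assumption. Kolter and Ng (7) analysed a bonus method with an additive guarantee which may fail on polynomially many steps. Lusena, Goldsmith and Mundhenk (8) proved inapproximability for partially observed processes, whose hidden states are much more general than independent reward parameters. Rohwedder and Zenklusen (12) obtained the ratio $O(H^\varepsilon)$ for finite-horizon processes with a known submodular reward, a problem which involves no learning. I know of no earlier polynomial-time ratio $o(H)$ for Wolf's model.

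The results of this paper are listed below. Throughout, rewards are nonnegative, priors are independent, and all data are rational. ETH is the exponential time hypothesis, that 3-SAT cannot be decided in subexponential time. The symbol $s$ denotes the first parameter of a beta prior, and $\varepsilon>0$ is arbitrary.

| Uncertain rewards and priors | Ratio attained | Ratio excluded | Exclusion assumes |
|---|---|---|---|
| Two values, one fixed beta prior of mean $\mu$ | $1/\mu$ | any constant below $1/\mu$ | P ≠ NP |
| Two values, beta priors with $s\ge1$ | $2+2\ln H$ | $c_0\ln H$, for some $c_0>0$ | ETH |
| **Two values, arbitrary beta priors** | $O(\sqrt H\log H)$ | $O(H^{1/2-\varepsilon})$ | ETH |
| Three values, priors on three distributions | $H$ | $O(H^{1-\varepsilon})$ | ETH |

The third line is the main result. It says that the exponent of Wolf's ratio can be lowered from $1$ to $1/2$ and, under ETH, no further.

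Chapter II defines the model and gives the three elementary ratios in the table. Chapter III obtains the ratio $O(\sqrt H\log H)$, together with a strategy which earns the lower bound. Its linear program borrows two ideas: following one uncertain reward at a time, as in (5), and conditioning flows on an earlier state, as in (12). Chapter IV proves the exclusions, three of them by reduction from a theorem of Dinur and Manurangsi (2). These reductions use random transitions, and no exclusion is claimed for deterministic systems.

## II. THE DECISION PROCESS AND BOUNDS BASED ON MEAN REWARDS

### A. The Model

An *arc* $e=(i,k,j)$ is a possible transition from state $i$ to state $j$ under alternative $k$. Its probability is $p_e$, and $e\to j$ will mean that it ends at $j$. The system starts in state $i_0$, and $0<\beta<1$. The reward distribution of each arc is drawn once from its prior, independently of the others.

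In the *beta model* a traversal of $e$ pays $a_e+\Delta_e$ after a success and $a_e$ after a failure, where $a_e,\Delta_e\ge0$. If $\Delta_e=0$ the reward is known and no prior is needed. Otherwise the success probability $m_e$ has a density proportional to
$$m^{s_e-1}(1-m)^{t_e-s_e-1},\qquad 0<s_e<t_e,$$
with mean $\mu_e=s_e/t_e$. After $n$ traversals with $l$ successes, the parameters become $(s_e+l,\,t_e+n)$.

Number the transitions $h=0,1,\ldots$. An event at transition $h$, or just before it, has *weight* $\beta^h$. An event which never occurs has weight zero. The *discounted number* of events of a given kind is the sum of their weights. Strategies may use private randomization, which does not change $v$.

An algorithm has *ratio* $f(H)$ if it returns a number $L$ with $L\le v\le f(H)L$. Polynomial time refers to the binary length of the data, including $\beta$.

Let $u$ be the value of Howard's problem in which each reward is replaced by its prior mean $\bar R_e$. It is computable in polynomial time. A strategy which ignores rewards earns the same amount in both problems, so $u\le v$. This is Wolf's lower bound (13, Theorem 5.2).

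For any strategy, let $x_e$ be the expected discounted number of traversals of $e$. The strategy moves the system as some randomized strategy for Howard's problem would. Therefore
$$\sum_e\bar R_e\,x_e\le u. \tag{2.1}$$

### B. Elementary Upper Bounds

Put $\Lambda=2+2\ln H$.

**Lemma 2.1.** In the beta model, suppose that at a stopping time the posterior of $m_e$ has parameters $(s,t)$ with $s\ge1$. Let $\mu=s/t$. Consider the subsequent traversals of $e$ up to a second stopping time, the inclusion of each being decided before its outcome is seen. Let $D$ be their discounted number. Conditionally on the history at the first time, the expected discounted number of successes among them is at most $\Lambda\mu\,E[D]$.

**Proof.** All expectations are conditional on that history. Write $m=m_e$, and let $D_1$ be the weight of the first traversal considered. Then $D_1\le D\le HD_1$. No new outcome of $e$ is seen before $D_1$ is determined, so $D_1$ is independent of $m$. For any $\lambda\ge0$, the required expectation is
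$$E[mD]\le\lambda E[D]+H\,E[(m-\lambda)^+]\,E[D_1].$$
Since $s\ge1$,
$$E[m^r]=\prod_{l=0}^{r-1}\frac{s+l}{t+l}\le r!\,\mu^r,$$
and hence $E[\exp(m/(2\mu))]\le2$. Take $\lambda=2\mu\ln H$. The inequality $y^+\le\exp(y-1)$ gives $E[(m-\lambda)^+]\le2\mu/H$. Q.E.D.

**Theorem 2.2.** For nonnegative rewards with finite prior means, $v\le Hu$. In the beta model, $v\le u/\mu$ if every $\mu_e\ge\mu$, and $v\le\Lambda u$ if every $s_e\ge1$.

**Proof.** The discounted number of traversals of $e$ is at most $H$ times the weight of the first. That weight is independent of the reward distribution of $e$. Thus $e$ contributes at most $H\bar R_ex_e$.

In the second case $e$ contributes at most $(a_e+\Delta_e)x_e\le\bar R_ex_e/\mu$. In the third it contributes at most $\Lambda\bar R_ex_e$, by Lemma 2.1. Apply (2.1) in each case. Q.E.D.

Wolf's upper bound (13, Theorem 5.5) uses the rewards $a_e+\Delta_e\mu_e(1+\beta p_eH)$, when the signs in his equation (5.47) are taken to agree with his Theorem 5.3. These rewards are at most $H\bar R_e$, with equality if $a_e=0$ and $p_e=1$.

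A better upper bound alone cannot improve the order of the ratio. For an integer $H\ge2$, take one state with $H$ arcs, each paying 0 or 1 and having $(s,t)=(1/H,1)$. Then $u=1$. Trying every arc once and then keeping a successful one earns at least $\beta^HH/4\ge H/16$. A new lower bound is therefore needed as well.

## III. BOUNDS OBTAINED FROM A LINEAR PROGRAM

This chapter concerns the beta model. Put $B=\lceil\sqrt H\rceil\ge2$, and note that $\Lambda\le2+4\ln B\le2B+1$. Let $S$ be the set of arcs with $\Delta_e>0$ and $s_e<1$. These are the arcs to which Lemma 2.1 does not apply at the outset.

### A. The Linear Program

An auxiliary process is obtained by attaching a *mode* to the state.

In *search mode* time is divided into *blocks*. The state in which a block starts is its *anchor*, and the first block starts at $i_0$. When an arc $e\in S$ is traversed, the decision maker may declare a *trial*. A trial causes a *switch* with probability $\mu_e$, independently of the past. A switch ends the block and changes the mode to *follow $e$*. After a search transition with no switch, the block ends with probability $1/B$, and a new block then starts in the state reached.

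In the mode follow $e$ there are no trials. Before any transition the decision maker may *release* $e$, which starts a new block in the current state.

The nonnegative variables below represent expected discounted numbers:

- $X_z(i,k)$ counts uses of alternative $k$ in state $i$ during blocks with anchor $z$.
- $Y_e(i,k)$ counts its uses while following $e$.
- $y_{z,e}$ counts trials of $e$ during blocks with anchor $z$, and is zero for $e\notin S$.
- $r_e(j)$ counts releases of $e$ in state $j$.
- $b_z$ counts starts of blocks with anchor $z$.

For an arc $f=(i,k,j)$, write $X_z(f)=p_fX_z(i,k)$ and $Y_e(f)=p_fY_e(i,k)$. Also put
$$A_z(j)=\beta\sum_{e\to j}X_z(e)-\beta\sum_{e\in S,\ e\to j}\mu_ey_{z,e}.$$
For all states $z,j$ and all $e\in S$, the constraints are
$$\sum_kX_z(j,k)=b_z\mathbf 1\{j=z\}+(1-1/B)A_z(j), \tag{3.1}$$
$$r_e(j)+\sum_kY_e(j,k)=\beta\mu_e\mathbf 1\{e\to j\}\sum_zy_{z,e}+\beta\sum_{f\to j}Y_e(f), \tag{3.2}$$
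$$b_j=\mathbf 1\{j=i_0\}+\frac1B\sum_zA_z(j)+\sum_{e\in S}r_e(j), \tag{3.3}$$
$$y_{z,e}\le\frac{X_z(e)}B,\qquad y_{z,e}\le\frac{(t_e+1)b_z}B. \tag{3.4}$$
Subject to these constraints, let
$$W=\max\sum_{e\in S}\frac{\Delta_e}{t_e+1}\,Y_e(e). \tag{3.5}$$

A rule with no trials gives a feasible solution. Summing (3.1) through (3.3) shows that the variables $X_z(i,k)$ and $Y_e(i,k)$ have total $H$, so the maximum exists. The program has polynomial size.

### B. The Upper Bound

An optimal strategy may keep track of many successful arcs. At any moment, however, few of them can expect many further traversals. This permits a comparison with following one arc at a time.

**Theorem 3.1.** $v\le(2B+1)u+4B\Lambda W$.

**Proof.** Fix a strategy. Define
$$g_e(h)=E\Big[\sum_{l\ge h}\beta^{l-h}\mathbf 1\{\text{transition }l\text{ is }e\}\ \Big|\ \text{history before transition }h\Big].$$
For $e\in S$, let $\tau_e$ be the transition at which $e$ first succeeds. Let $n_e$ be the number of its traversals up to and including $\tau_e$. Let $\sigma_e$ be the first $h>\tau_e$ with $g_e(h)<2B$. Call $e$ *active* at $h$ if $\tau_e<h<\sigma_e$. Since $\sum_eg_e(h)=H\le B^2$,
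$$\text{at most }B/2\text{ arcs are active at any time.} \tag{3.6}$$
Let $D_e$ be the discounted number of traversals of $e$ while it is active. Put $Q_e=E[D_e/(t_e+n_e)]$, the ratio being zero if $e$ never succeeds.

The successes of $e\in S$ are of three kinds.

1. The first success contributes $E[\beta^{\tau_e}]$. This is at most $\mu_ex_e$, because failures only lower the posterior mean.
2. Successes from $\sigma_e$ onward contribute at most $E[\beta^{\sigma_e}g_e(\sigma_e)]\le2B\,E[\beta^{\tau_e}]\le 2B\mu_ex_e$.
3. Successes in the active period contribute at most $2\Lambda Q_e$. This follows from Lemma 2.1, since the posterior after $\tau_e$ has parameters $(s_e+1,t_e+n_e)$ and $s_e+1<2$.

An arc outside $S$ earns at most $\Lambda\bar R_ex_e$. By (2.1), the strategy therefore earns at most
$$(2B+1)u+2\Lambda\sum_{e\in S}\Delta_eQ_e. \tag{3.7}$$

It remains to show that $\sum_e\Delta_eQ_e\le2BW$. Modes will be attached to the history without affecting the strategy. Take independent uniform variables $U_e$ on $[0,1]$. Switch to $e$ at transition $\tau_e$ if that transition is made in search mode and
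$$U_e\le\frac{t_e+1}{B(t_e+n_e)}. \tag{3.8}$$
Release $e$ just before transition $\sigma_e$. After search transitions with no switch, end blocks by independent tosses of probability $1/B$.

Define $X,Y,r,b$ as the resulting expected discounted numbers. Define $y_{z,e}$ so that $\mu_ey_{z,e}$ is the expected discounted number of switches to $e$ from blocks with anchor $z$. The mode depends only on the past and on independent randomization. Hence (3.1) through (3.3) hold by counting arrivals and departures.

Suppose that the $n$th traversal of $e$ is made in search mode and follows $n-1$ failures. Since $U_e$ has not been used, the conditional probability of a switch is
$$\pi_n=\frac{s_e}{t_e+n-1}\cdot\frac{t_e+1}{B(t_e+n)}.$$
Now $\pi_n\le\mu_e/B$, which gives the first inequality of (3.4). Also $\sum_{n\ge1}\pi_n=\mu_e(t_e+1)/B$, and no transition in a block has greater weight than the start of the block. This gives the second inequality. The solution is therefore feasible.

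Finally, condition on the entire history of the strategy, with $\tau_e<\infty$. Transition $\tau_e$ can be in the mode follow $f$ only if $f$ is active at that time and $U_f\le1/B$. Such an $f$ differs from $e$. By (3.6), the probability that one exists is at most $1/2$, and this event is independent of $U_e$.

The probability of a switch to $e$ is thus at least half the right side of (3.8). When the switch occurs, every active traversal of $e$ is counted in $Y_e(e)$. Consequently
$$\frac{Y_e(e)}{t_e+1}\ge\frac{Q_e}{2B}.$$
Substitution in (3.7) completes the proof. Q.E.D.

### C. The Lower Bound

In the auxiliary process every trial has a fresh chance of causing a switch. In the real process, repeated trials of an arc concern the same parameter. The constraints (3.4) keep the resulting loss bounded.

**Theorem 3.2.** An optimal solution of (3.5) yields a strategy which earns at least $W/28$.

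**Proof.** Define a stationary rule for the auxiliary process as follows. With anchor $z$, choose alternatives in proportion to $X_z(i,k)$, and declare a trial of $e$ with probability $y_{z,e}/X_z(e)$. While following $e$, release it or choose alternative $k$ in proportion to $r_e(i)$ and $Y_e(i,k)$. Where a denominator vanishes, choose arbitrarily and declare no trial.

Let $P$ be the resulting transition matrix on pairs of mode and state, the anchor being part of the mode. Substituting the rule in (3.1) through (3.3) gives $\xi=\xi_0+\beta\xi P$. Here $\xi$ is the vector of the sums $\sum_kX_z(i,k)$ and $\sum_kY_e(i,k)$, and $\xi_0$ is the initial distribution. This equation has a unique solution. Hence the variables of the program are the expected discounted numbers under the rule.

Fix $e\in S$, drop the subscript from $s,t,\mu$, and put $q=\lceil t\rceil$. Let $w_n$ be the expected weight of the $n$th trial of $e$. It will first be shown that
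$$\sum_{n\le q}w_n\ge\frac17\sum_{n\ge1}w_n. \tag{3.9}$$

Condition on the history at the $q$th trial, and measure weights relative to that trial. The current block has at most $B-1$ further transitions in expectation. Each is a trial with probability at most $1/B$. The rest of this block therefore contributes at most one trial in expectation.

The $q$th trial may end its block. Every later search transition ends its block with probability at most $2/B$. So the expected discounted number of later block starts is at most $1+2H/B\le1+2B$.

All blocks with anchor $z$ have the same law. Measured from its start, each contains an expected discounted number $y_{z,e}/b_z\le(t+1)/B$ of trials of $e$. Since $t+1\le2q$ and $B\ge2$,
$$\sum_{n>q}w_n\le\Big(1+\frac{(1+2B)(t+1)}B\Big)w_q\le6q\,w_q\le6\sum_{n\le q}w_n.$$
This proves (3.9).

The real strategy follows the same rule, except that it uses observed outcomes to produce the switches. It declares a trial before looking at the outcome, and it ignores all outcomes other than those of trials. Its *record* consists of the states, its own choices and tosses, and the trial outcomes. Given the record, $m_e$ has the beta posterior determined by the trials of $e$.

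At the $n$th trial of $e$, after $l$ successful trials, the probability of success is $\rho=(s+l)/(t+n-1)$. The switch is decided as follows.

- If $\rho\ge\mu$, switch with probability $\mu/\rho$ after a success, and never after a failure.
- If $\rho<\mu$, always switch after a success, and switch with probability $(\mu-\rho)/(1-\rho)$ after a failure.

Given the record, a switch has probability exactly $\mu$. The states, modes and trials therefore have the same joint law as in the auxiliary process.

Let $G$ be the expected discounted number of traversals of $e$ in one period of following $e$, measured from the switch. Then
$$Y_e(e)=\mu G\sum_nw_n.$$
At the $n$th trial a success and a switch occur together with probability $\min(\rho,\mu)\ge s/(t+n-1)$. The posterior mean is then at least $1/(t+n)$. Given the record, the path during the following period is independent of $m_e$, because no outcome is consulted in that period. All rewards are nonnegative, so the expected reward from $e$ is at least
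$$\Delta_eG\sum_{n\le q}\frac{s\,w_n}{(t+n-1)(t+n)}.$$
For $n\le q$ the denominator is at most $4t(t+1)$. By (3.9), the expression is at least $\Delta_eY_e(e)/(28(t+1))$. Sum over $e\in S$. Q.E.D.

**Corollary 3.3.** In the beta model with nonnegative rewards, $L=\max\{u,W/28\}$ is computable in polynomial time, an explicit strategy earns at least $L$, and
$$L\le v\le(2B+1+112B\Lambda)\,L.$$
The ratio is $O(\sqrt H\log H)$ as $H\to\infty$.

**Proof.** Combine $u\le v$ with Theorems 3.1 and 3.2. Q.E.D.

## IV. LIMITS ON ALL POLYNOMIAL-TIME BOUNDS

### A. Labeling Games

A *game* has a distribution on pairs $(c,d)$ of left and right questions, with $d$ uniform on $\kappa$ values. It also has a finite set of labels and, for each $(c,d)$, a set of accepted pairs of labels. Its *value* is the largest acceptance probability obtainable by assigning one label to each left question and one to each right question. Two known results will be used.

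**Result A.** For every fixed $\delta>0$, it is NP-hard to distinguish games of value 1 from games of value at most $\delta$. This follows from the PCP theorem (1) and parallel repetition (11), in the regular form given by Feige (3).

**Result B** (2, Theorem 1). Assume ETH and fix $\rho>0$. Consider $\kappa$ variables over an alphabet given in the input, with one constraint on each pair of variables. No polynomial-time algorithm distinguishes satisfiable instances from those in which every assignment satisfies a fraction less than $2^{(\log\kappa)^{1/2+\rho}}/\kappa$ of the constraints.

An instance of Result B becomes a game by drawing an ordered pair of distinct variables. Given left and right assignments, choose one of the two labels of each variable at random. The expected fraction of satisfied constraints is at least one quarter of the acceptance probability. Taking $\rho=1/4$, ETH therefore prevents distinguishing games of value 1 from games of value at most
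$$\delta=4\cdot2^{(\log\kappa)^{3/4}}/\kappa=\kappa^{-1+o(1)}. \tag{4.1}$$
Instances with bounded $\kappa$ can be solved by enumeration, so $\kappa$ may be assumed large.

A game is placed in a decision process by means of *rounds*. Each round begins with three transitions which pay nothing.

1. From the initial state, the system moves to a random left question $c$.
2. The decision maker chooses a label $\alpha$. The question $d$ is drawn from its conditional distribution given $c$, and the system moves to $(c,\alpha,d)$.
3. The decision maker moves either to a blank state or to a *site* $(d,\gamma)$ such that $(\alpha,\gamma)$ is accepted for $(c,d)$.

All uncertain rewards will be located at the sites. If the game has value 1, the decision maker can use the same $\kappa$ sites in every round. If its value is small, previously used sites are hard to reach.

**Lemma 4.1.** Let the game have value at most $\delta$. Suppose that at the start of a round at most $M$ sites of each right question are marked. Then the conditional probability of entering a marked site is at most $M\delta$.

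**Proof.** Fix the past and the private randomization. The choice of $\alpha$ as a function of $c$ is a left assignment. The marked sites are covered by $M$ right assignments, and each is accepted with probability at most $\delta$. Q.E.D.

One estimate will be used twice. Suppose that $\kappa$ counters start at zero, and that in each round each counter increases by one with conditional probability at most $\pi$ and is otherwise unchanged. Let $M_n$ be their maximum after $n$ rounds. Jensen's inequality gives $2^{E[M_n]}\le\kappa(1+\pi)^n$, so
$$E[M_n]\le\log_2\kappa+2n\pi. \tag{4.2}$$

### B. Beta Priors

Give every site $K$ alternatives, each leading to the initial state. Each of these arcs pays 0 or 1 and has its own parameter, with prior $(s,t)$ and mean $\mu=s/t$. The blank state returns to the initial state with reward zero. A round now has four transitions. Normalize the value by
$$\bar v=(1-\beta^4)\beta^{-3}v=\sup\sum_{n\ge0}(1-\beta^4)\beta^{4n}\,P(\text{success in round }n).$$
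The coefficients form a probability distribution on $n$ with mean at most $H$. Each coefficient is at most $4/H$.

A *test of length $r$ and quality $\eta$* spends $r$ traversals on $K$ fresh arcs, and then selects an arc whose parameter has expectation at least $\eta$.

**Lemma 4.2.** If the game has value 1 and such a test exists, then
$$\bar v\ge\eta\,(1-4r\kappa/H). \tag{4.3}$$
If the game has value at most $\delta$, then
$$\bar v\le\mu+\delta\,(\log_2\kappa+2H\mu/\kappa), \tag{4.4}$$
and, for every positive integer $M$,
$$\bar v\le\mu+M\delta+H\mu/(\kappa M). \tag{4.5}$$

**Proof.** In the first case use assignments which are always accepted. At each of their $\kappa$ sites, run the test during the first $r$ visits and use the selected arc afterward. Condition on the sequence of questions, which is independent of the parameters. At most $r\kappa$ rounds are spent on tests, and every other round succeeds with probability at least $\eta$. This proves (4.3).

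In the second case mark a site once one of its arcs has succeeded. An arc at an unmarked site has posterior mean at most $\mu$. Hence the number of marked sites of a given $d$ increases with conditional probability at most $\mu/\kappa$ per round. By Lemma 4.1 and (4.2), round $n$ succeeds with probability at most
$$\mu+\delta(\log_2\kappa+2n\mu/\kappa).$$
Averaging over $n$ gives (4.4).

For (4.5), apply Lemma 4.1 only to right questions with at most $M$ marked sites. By Markov's inequality, round $n$ draws one of the other right questions with probability at most $n\mu/(\kappa M)$. Q.E.D.

One test samples every arc $n$ times and selects the largest sample mean. Each sample mean has mean square error at most $1/(4n)$, so the largest absolute error has expectation at most $\sqrt{K/(4n)}$. This test has length $Kn$ and quality
$$E[\max_em_e]-\sqrt{K/n}. \tag{4.6}$$

**Theorem 4.3.** Consider the beta model in which every uncertain reward is 0 or 1 and every known reward is 0.

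(a) Under ETH, no polynomial-time algorithm has ratio $O(H^{1/2-\varepsilon})$ for any $\varepsilon>0$.

(b) Under ETH, there is a $c_0>0$ such that no polynomial-time algorithm has ratio $c_0\ln H$ for all large $H$, even when every $s_e=1$ and every $t_e$ is an integer.

(c) Fix a rational prior $(s,t)$ for all uncertain arcs. Unless P = NP, no polynomial-time algorithm has a constant ratio smaller than $t/s$.

**Proof.** An algorithm whose ratio is smaller than the quotient of the lower and upper estimates in Lemma 4.2 distinguishes the two kinds of game. Each process below has size polynomial in that of the game.

(a) Take $(s,t)=(1/\kappa,1)$, $K=r=\kappa$ and $H=8\kappa^2$. The test tries each arc once and selects a successful one if possible. A success occurs with probability at least $1/2$, and the successful arc has posterior mean at least $1/2$. Thus $\eta=1/4$ is attained, and (4.3) gives $\bar v\ge1/8$.

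If instead the value of the game is at most (4.1), then (4.4) gives
$$\bar v\le1/\kappa+\delta(\log_2\kappa+16)=\kappa^{-1+o(1)}.$$
The quotient is $\kappa^{1-o(1)}=H^{1/2-o(1)}$.

(b) Take $s=1$, $t=\lfloor\frac14\log_2\kappa\rfloor$ and $K=2^t$. Since $P(m_e\ge1/2)=2^{1-t}$, some arc has $m_e\ge1/2$ with probability at least $3/4$. With $n=64K$, the quality (4.6) is at least $1/4$. The length is $r=64K^2\le64\sqrt\kappa$.

Put $H=8r\kappa$. Then (4.3) gives $\bar v\ge1/8$. On the other hand, (4.1) and (4.4) give
$$\bar v\le1/t+\kappa^{-1/2+o(1)}\le2/t$$
for large $\kappa$. The quotient is at least $t/16$. Since $\kappa\le H\le512\kappa^{3/2}$, this exceeds $c_0\ln H$ for a suitable $c_0>0$.

(c) Let $\varepsilon$ be the reciprocal of a large integer. A beta density is positive on $(0,1)$. By (4.6), there is therefore a test of quality $1-\varepsilon$ whose $K$ and $r$ depend only on $s,t,\varepsilon$. Put
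$$H=4r\kappa/\varepsilon,\qquad M=4r/\varepsilon^2,\qquad\delta=\varepsilon/M,$$
and use Result A. The estimates (4.3) and (4.5) give $\bar v\ge(1-\varepsilon)^2$ and $\bar v\le\mu+2\varepsilon$, respectively. Their quotient tends to $1/\mu$ as $\varepsilon\to0$. Q.E.D.

For uniform priors, part (c) and Theorem 2.2 show that Wolf's lower bound $u$ already has the best possible constant ratio, namely 2, unless P = NP.

### C. Rewards with Three Values

Chapter III relied on the first success being the only event which can first raise a posterior mean. With three reward values, two observations may reveal much when one reveals almost nothing. In this more general model, which falls within Chapter III of (13), the exponent of the elementary ratio $H$ cannot be lowered under ETH. The construction uses rewards of exponentially different sizes, each of polynomial binary length.

**Theorem 4.4.** Suppose that each uncertain reward takes three nonnegative values and that each prior is supported on three distributions. Under ETH, no polynomial-time algorithm has ratio $O(H^{1-\varepsilon})$ for any $\varepsilon>0$.

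**Proof.** Use the games of (4.1), and put
$$H=\kappa,\qquad\omega=\frac1{2\kappa^2},\qquad\nu=\frac\omega\kappa,\qquad\Gamma=1+\kappa(\beta^{-5}-1).$$
Make $\kappa$ copies of the construction in section A, called *rooms* and numbered from 0.

Each site has one uncertain arc, leading to an exit state of its own. At the exit the decision maker may *repeat*, returning to the same site in one transition, or may finish the round. Finishing leads to the initial state of the next room with probability $1/\kappa$, and otherwise to that of the same room. The blank state leads to an exit which permits only finishing. An absorbing state follows the last room. A round without repeats has five transitions, and only the uncertain arcs pay anything.

Rewards in room $l$ are measured in units of $\Gamma^l$. Each uncertain arc is of one of three types:

- With probability $(1-\omega)/2$ it always pays 0.
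- With probability $(1-\omega)/2$ it always pays $\nu$.
- With probability $\omega$ it is *rich*. It then pays 1 with probability $1/\kappa$, and otherwise pays 0 or $\nu$ with equal probabilities.

For the rest of the proof, include the factor $\Gamma^l$ in the weight of a traversal. Generate the questions and the room-change tosses in advance. Let $l_n$ be the number of room changes in the first $n$ tosses, and put $Z_n=\beta^{5n}\Gamma^{l_n}$. A traversal in round $n$, preceded by $J$ repeats in all, has weight $\beta^{3+2J}Z_n$.

The choice of $\Gamma$ gives $\beta^5(1-1/\kappa+\Gamma/\kappa)=1$, so $Z_n$ is a martingale. Summing a geometric series shows that $Z$ has mean 1 on entry to each room. Since $1-1/\kappa=\beta$, round $j=0,1,\ldots$ of any given room satisfies
$$E[Z\cdot\mathbf 1\{\text{the tosses provide this round}\}]=\beta^{6j}. \tag{4.7}$$

Suppose first that the game has value 1. Use assignments which are always accepted. If the first two outcomes of an arc differ, repeat that arc forever. Otherwise make no repeats.

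Consider the path which would result if no repeat were ever made. Round $j$ of a room is the second visit to its site with probability $j\beta^{j-1}/\kappa$. By (4.7), the expected sum of $Z$ over the second visits in all rooms is
$$\kappa\sum_{j\ge1}\beta^{6j}\,\frac{j\beta^{j-1}}\kappa=\frac{\beta^6}{(1-\beta^7)^2}\ge\frac{\beta^6\kappa^2}{49}.$$
Fix this path and one of its second visits. With probability at least $\omega/4$, the arc visited is the only rich one among the $\kappa^2$ arcs in use and its first two outcomes differ. These events are disjoint for different arcs. On such an event the repeats earn, in expectation, at least
$$\frac{\beta^5Z}{\kappa(1-\beta^2)}\ge\frac{\beta^5Z}2.$$
Therefore
$$v=\Omega(\omega\kappa^2)=\Omega(\nu\kappa^3). \tag{4.8}$$

Suppose next that the game has value at most $\delta$, and fix any strategy. For one arc, let $D_1$ and $D_2$ be the weights of its first and second traversals. The total weight of its traversals is at most $D_1+\kappa D_2$. Its first outcome is 1 with probability $\nu$. After either other outcome, its probability of being rich is at most $\omega$. Hence
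$$E[D_1\mathbf 1\{\text{rich}\}]=\omega E[D_1],\qquad E[D_2\mathbf 1\{\text{rich}\}]\le\omega E[D_2]+\nu E[D_1].$$
Payments of 1 thus contribute at most $2\nu E[D_1]+\kappa\nu E[D_2]$. Payments of $\nu$ contribute at most $\nu E[D_1]+\kappa\nu E[D_2]$. Writing $S_1$ and $S_2$ for the sums of $E[D_1]$ and $E[D_2]$ over all uncertain arcs, the strategy earns at most
$$\nu\,(3S_1+2\kappa S_2). \tag{4.9}$$

A round contains at most one first traversal, so (4.7) gives $S_1\le\kappa^2$. A second traversal follows either a repeat or an entry to a site used in an earlier round.

The round containing the $J$th repeat is identified before the toss which ends that round. It is therefore a stopping time for the nonnegative martingale $Z$, and the expected weight of the resulting traversal is at most $\beta^{2J}$. All repeats together contribute at most $\kappa$ to $S_2$.

For the other second traversals, mark the sites already entered in the room. The number marked for $d$ is at most the number of earlier occurrences of $d$ in that room. The questions are independent of the tosses. Lemma 4.1, (4.2) with $\pi=1/\kappa$, and (4.7) bound the contribution by
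$$\kappa\sum_{j\ge0}\beta^{6j}\,\delta\,(\log_2\kappa+2j/\kappa)\le\delta\kappa^2(\log_2\kappa+2).$$

Thus $S_2\le\kappa^{1+o(1)}$, and (4.9) gives $v\le\nu\kappa^{2+o(1)}$. Comparison with (4.8) gives a quotient of at least $H^{1-o(1)}$. Q.E.D.

## V. LITERATURE CITED

1. Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. Journal of the ACM 45: 501-555. 1998.

2. Dinur, I. and Manurangsi, P. ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867. 2018.

3. Feige, U. A threshold of ln n for approximating set cover. Journal of the ACM 45: 634-652. 1998.

4. Gittins, J. C. Bandit processes and dynamic allocation indices. Journal of the Royal Statistical Society, Series B 41: 148-177. 1979.

5. Guha, S. and Munagala, K. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525. 2013.

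6. Howard, R. A. Dynamic programming and Markov processes. Cambridge, Massachusetts, The M.I.T. Press. 1960.

7. Kolter, J. Z. and Ng, A. Y. Near-Bayesian exploration in polynomial time. Proceedings of the 26th International Conference on Machine Learning: 513-520. 2009.

8. Lusena, C., Goldsmith, J., and Mundhenk, M. Nonapproximability results for partially observable Markov decision processes. Journal of Artificial Intelligence Research 14: 83-103. 2001.

9. Manne, A. S. Linear programming and sequential decisions. Management Science 6: 259-267. 1960.

10. Martin, J. J. Bayesian decision problems and Markov chains. New York, John Wiley and Sons. 1967.

11. Raz, R. A parallel repetition theorem. SIAM Journal on Computing 27: 763-803. 1998.

12. Rohwedder, L. and Zenklusen, R. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539. 2026.

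13. Wolf, F. K. Markovian decision processes with uncertain rewards. Ph.D. dissertation. Ames, Iowa, Iowa State University. 1970.
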